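\documentclass[letterpaper, 10pt, conference]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ep}{\varepsilon}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Recurrence for UAV Circumnavigation Using Noisy Range Rate
Measurements: A Correction and an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the recurrence theorem of Hashemi, Cao, Casbeer and
Yin for a UAV steered toward an orbit of radius $r_a$ with noisy range
rate measurements. As printed, the theorem's Lyapunov inequality is
false. For every positive noise level and every gain $k>\sqrt5/r_a$, we
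prove it after either of two corrections. The first keeps the Lyapunov
function and admits all bearing angles in the band around the orbit. It
follows from one convexity observation. The second keeps the recurrent
set exactly and adds a bounded function to the Lyapunov function. It
uses only calculus and compactness. The second version yields the
claimed recurrence time bound once the drift parameter $\ep$ is small
enough in terms of the system parameters, and we show that such a
dependence is necessary.
\end{abstract}

\section{Introduction}
An Unmanned Aerial Vehicle (UAV) that has lost its GPS signal may still
be able to measure its distance to a target. The
\emph{circumnavigation} problem asks it to circle the target at a
prescribed radius on the basis of such measurements.

In~\cite{Shames}, the vehicle knows its own position and uses ranges to
estimate that of the target. In~\cite{CMCK}, Cao et al.\ dispense with
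positions and steer by range and range rate, and in~\cite{Cao} the range
rate is replaced by an estimate. These analyses are deterministic.
In~\cite{HCCY}, Hashemi et al.\ add white noise to the range rate. Their
Theorem~4.1 asserts that a function $\V$ has drift at most $-\ep$ outside
a set $U_{k,\ep}$, and their Corollary~4.2 infers a bound on the mean
time to reach that set. We know of no other proof of these statements.
(We refer throughout to the arXiv text, and have not been able to
consult later published versions.)

The closest probabilistic work we know is~\cite{KSW}, where Kolb, Savov
and W\"ubker study the same kinematics with a different steering term,
arising in fiber lay-down. Their proof of recurrence uses an explicit
invariant measure, H\"ormander's theorem, a support argument and the
theory of Harris chains.

In this paper, we first observe that \cite[Theorem~4.1]{HCCY} cannot be
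proved verbatim, since its inequality fails at points just inside the
orbit. There is also a separate gap in the corollary: $\V$ jumps when the
bearing angle passes from $2\pi$ to $0$, so It\^o's formula does not
apply to it. We then prove two corrected versions. Version~(a) enlarges
the set and keeps $\V$. This is the statement that the calculations
in~\cite{HCCY} support, and we obtain it with the same radii but without
their root formula and quartic equation. Version~(b) keeps the set and
replaces $\V$ by a $C^2$ function at bounded distance from it. Its proof
is longer than that of~(a), but it closes the gap, and the time bound
follows from one use of It\^o's formula. None of the tools
of~\cite{KSW} listed above is needed.

The devices behind~(b) are classical. Adding a corrector to a Lyapunov
function is the perturbed Lyapunov method of~\cite{BP}. Asking for
negative drift only where the derivative in the input direction vanishes
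is Artstein's condition~\cite{Artstein}. Composing with a very convex
function is the trick behind Hopf's barrier~\cite[Ch.~3]{GT}, and
position--velocity cross terms are standard for Langevin
equations~\cite{MSH}. Our contribution is the pair of explicit functions
\eqref{W-defn} and \eqref{F-defn}.

Sections~\ref{sec:formulation} and~\ref{sec:control} recall the dynamics
and the controller. Section~\ref{sec:analysis} introduces the noise and
contains the counterexample, the results and their proofs.
Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:formulation}
Place the target at the origin. The UAV has position
$(x,y)=(r\cos\phi,r\sin\phi)$, heading $\psi$, constant speed $V>0$ and
turning rate $u$:
\[
 \dot x=V\cos\psi,\qquad \dot y=V\sin\psi,\qquad \dot\psi=u .
\]
For $r>0$ the bearing angle is $\theta=\pi-\phi+\psi$, taken modulo
$2\pi$ and represented in $[0,2\pi)$. It satisfies
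\begin{equation}\label{cross}
 r\cos\theta=-(x\cos\psi+y\sin\psi),
\end{equation}
and the dynamics become
\[
 \dot r=-V\cos\theta,\qquad \dot\theta=\frac{V\sin\theta}{r}+u .
\]
The desired clockwise orbit is $(r,\theta)=(r_a,\pi/2)$.

\section{The Control Algorithm}\label{sec:control}
For a gain $k>1/r_a$, let $r_s=\sqrt{r_a^2-k^{-2}}$. The controller
of~\cite{HCCY} is $u=kV(\cos\theta-f(r))$, where
\[
 f(r)=\begin{cases}
  \sqrt{1-r_s^2/r^2}, & r\ge r_s,\\
  -\sqrt{1-r^2/r_s^2}, & r<r_s .
 \end{cases}
\]
We set $u=0$ at $r=0$. Thus $u$ is bounded, $u$ is continuous for $r>0$,
and $f(r)\to1$ as $r\to\infty$.

\section{Measurement Error Analysis}\label{sec:analysis}

\subsection{SDE Formulation}
White noise of intensity $\sigma>0$ in the measured range rate turns the
heading equation into
\[
 d\psi=u\,dt-k\sigma\,d\xi ,
\]
with $\xi$ a standard Brownian motion. We regard $Z=(x,y,\psi)$ as a
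process on $X=\mathbb R^2\times(\mathbb R/2\pi\mathbb Z)$, so that $r=0$
is not a boundary. Sets and functions given in terms of $(r,\theta)$ are
viewed on $X$. The control is not Lipschitz at $r_s$, but it is bounded,
so Girsanov's theorem produces a weak solution from the explicit
solution for $u=0$. What follows holds for any weak solution.

With $D=k^2\sigma^2/2$, the generator is
\[
 \Lop=V\cos\psi\,\partial_x+V\sin\psi\,\partial_y
      +u\,\partial_\psi+D\,\partial_\psi^2 .
\]
On functions of $(r,\theta)$ we have $\partial_\psi=\partial_\theta$ and
\begin{equation}\label{Lop}
 \Lop=-V\cos\theta\,\partial_r
 +\Big(\frac{V\sin\theta}{r}+u\Big)\partial_\theta+D\,\partial_\theta^2 .
\end{equation}

\subsection{A Recurrence Result}
The function used in~\cite{HCCY} is
\[
 \V=\frac{k|r-r_s|+\theta\,\sgn(r-r_s)+2\pi}{V}.
\]
For $r\ne r_s$, with one-sided derivatives at $\theta=0$, \eqref{Lop}
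gives
\begin{equation}\label{LV}
\begin{aligned}
 \Lop\V&=\sgn(r-r_s)\frac{\sin\theta}{r}-k|f(r)|\\
 &\le g(r):=\frac1r-k|f(r)| .
\end{aligned}
\end{equation}
For $k>\sqrt5/r_a$ we shall see that $g$ has exactly two zeros
$r_{i-}<r_{i+}$ in $(0,r_s)$. Theorem~4.1 of~\cite{HCCY} claims, for
large $k$ and small $\ep$, that there are radii with
\begin{equation}\label{lim-ep}
 r_{i-,\ep}\searrow r_{i-},\quad r_{i+,\ep}\nearrow r_{i+},\quad
 r_{a,\ep}\searrow r_a
\end{equation}
as $\ep\downarrow0$, where
\begin{equation}\label{lim-k}
 r_{i-}\searrow0,\quad r_{i+}/r_s\nearrow1,\quad r_s\nearrow r_a
\end{equation}
as $k\uparrow\infty$, such that $\Lop\V\le-\ep$ outside
\[
 U_{k,\ep}=\big[(0,r_{i-,\ep})\times(\pi,2\pi)\big]\cup
           \big[(r_{i+,\ep},r_{a,\ep})\times(0,\pi)\big].
\]
This is false for every choice of such radii. For small $\ep$ we have
$r_{i-,\ep}<r_{i+}$, so the point $(r_{i+},3\pi/2)$ is outside
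$U_{k,\ep}$. At that point $\Lop\V=g(r_{i+})=0$.

Either the set or the function must therefore change, and the theorem
below shows that changing either one is enough. Define
\begin{gather*}
 \widehat U_{k,\ep}=U_{k,\ep}\cup\{r_{i+,\ep}<r<r_{a,\ep}\},\\
 S=(r_s,r_a)\times(0,\pi),\\
 \delta=\frac{D}{kV}=\frac{k\sigma^2}{2V},\quad
 \ep_0=\frac{k}{5+4\delta^2},\quad
 \ep_1=-\min_{(0,r_s]}g .
\end{gather*}

\begin{theorem}\label{thm:main}
Let $\sigma>0$ and $k>\sqrt5/r_a$. Then $\ep_1>0$ and \eqref{lim-k}
holds. For $0<\ep<\ep_1$ there are radii satisfying \eqref{lim-ep} such
that the following are true.
\begin{itemize}
\item[(a)] $\Lop\V\le-\ep$ at every $(r,\theta)\notin\widehat U_{k,\ep}$.
\item[(b)] There is a $C^2$ function $\W\ge0$ on $X$, independent of
$\ep$, such that $\W-\V$ is bounded and $\Lop\W\le-\ep_0$ outside $S$.
Since $S\subset U_{k,\ep}$, it follows that $\Lop\W\le-\ep$ on
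$U_{k,\ep}^c$ whenever $\ep\le\ep_0$.
\end{itemize}
\end{theorem}

Let $\tau_\ep$ and $\tau_S$ be the first entrance times of $U_{k,\ep}$
and $S$. Part~(b) gives the bound of \cite[Corollary~4.2]{HCCY} for the
original set.

\begin{corollary}[Recurrence Time Bound]\label{cor:time}
Let $\sigma>0$ and $k>\sqrt5/r_a$. For all sufficiently small $\ep$,
depending only on $k,\sigma,V,r_a$, and every initial point
$(r_0,\theta_0)$,
\begin{equation}\label{time}
 \E\tau_\ep\le\E\tau_S\le\frac{k|r_0-r_s|+\theta_0+2\pi}{V\ep}.
\end{equation}
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}, the radii and part (a)]
The hypothesis on $k$ says that $kr_s>2$. Substituting $r=r_s\sin t$
with $0<t\le\pi/2$ gives $rg(r)=1-\frac12kr_s\sin2t$. Hence, with
$\gamma=\frac12\sin^{-1}\frac{2}{kr_s}$, the zeros of $g$ in $(0,r_s]$
are
\[
 r_{i-}=r_s\sin\gamma=\frac1{k\cos\gamma},\qquad r_{i+}=r_s\cos\gamma ,
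\]
and $g<0$ exactly between them. As $k\uparrow\infty$ we have
$r_s\nearrow r_a$ and $\gamma\searrow0$, which is \eqref{lim-k}.

On $(0,r_s]$ the function $g$ is convex, since the graph of $|f|$ is a
quarter ellipse. On $[r_s,\infty)$ it decreases strictly to $-k$ and
vanishes at $r_a$. So $0<\ep_1<k$, and for $0<\ep<\ep_1$ we may define
the radii by
\[
 \{g\le-\ep\}=[r_{i-,\ep},r_{i+,\ep}]\cup[r_{a,\ep},\infty).
\]
As $\ep\downarrow0$ these sets increase to
$\{g<0\}=(r_{i-},r_{i+})\cup(r_a,\infty)$, which is \eqref{lim-ep}. On
them $\Lop\V\le-\ep$ by \eqref{LV}. Any other point outside
$\widehat U_{k,\ep}$ has $r<r_{i-,\ep}$ and $\sin\theta\ge0$, so
$\Lop\V\le-k|f(r_{i-,\ep})|<g(r_{i-,\ep})=-\ep$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part (b)]
We write down a function $W$ that works for large $r$, and repair it on
a compact set using a second function $F$.

\emph{Step 1: far from the target.}
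Let $\langle\cdot\rangle$ denote the average over $\theta$, and put
\[
 h=\frac{\cos\theta-\delta\sin\theta}{1+\delta^2},\qquad
 m=\langle e^h\rangle,\qquad q=\frac{e^h}{m}.
\]
Then $h=\cos\theta+\delta h'$. Since $h(\theta+\pi)=-h(\theta)$,
\[
 m=\langle\cosh h\rangle>1+\tfrac12\langle h^2\rangle
  =\frac{5+4\delta^2}{4+4\delta^2}.
\]
Because $\langle q\rangle=1$, the function
\begin{equation}\label{W-defn}
 W=\frac1V\Big(kr+\theta-\int_0^\theta q(t)\,dt\Big)
\end{equation}
is $2\pi$-periodic in $\theta$. We use this formula for $r\ge r_a$ and
extend it smoothly to $X$ by a cutoff in $r$. By \eqref{Lop}, uniformly
in $\theta$ as $r\to\infty$,
\begin{equation}\label{LW}
\begin{aligned}
 \tfrac1k\Lop W\to{}&-\cos\theta+(\cos\theta-1)(1-q)-\delta h'q\\
 ={}&\frac{(1-h)e^h}{m}-1 .
\end{aligned}
\end{equation}
As $(1-h)e^h\le1$, the limit is at most $1/m-1<-\ep_0/k$. Hence
$\Lop W\le-\ep_0$ outside some compact set $K=\{r\le R\}$.

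\emph{Step 2: a function $F$ with $\Lop F<0$ wherever $F_\psi=0$ outside
$S$.}
Choose a smooth $\alpha(r)$ equal to $0$ on $[0,r_s]$, equal to $\pi$ on
$[r_a,\infty)$, and strictly increasing in between. Define $c$ by
$\alpha(c)=\pi/2$ and let $\rho(r)=r/(r^2+c^2)$, so that
$\rho'\cos\alpha>0$ for $r\ne c$. Put
\begin{equation}\label{F-defn}
 F=\rho(r)\cos\big(\theta+\alpha(r)\big)
   -\frac DV\int_0^r\rho(t)\cos\alpha(t)\,dt .
\end{equation}
Then $F\to+\infty$ like $(D/V)\log r$ as $r\to\infty$. For $r<r_s$,
\eqref{cross} gives
\[
 F=-\frac{x\cos\psi+y\sin\psi}{r^2+c^2}
   -\frac{D}{2V}\log\Big(1+\frac{r^2}{c^2}\Big).
\]
So $F$ is smooth on $X$, and at $r=0$ we have $F_\psi=0$ and
$\Lop F=-V/c^2<0$. Also $\Lop F$ is continuous, because the bounded
coefficient $u$ is discontinuous only where $F_\psi=0$.

Suppose now that $r>0$ and $F_\psi=0$. Then $\sin(\theta+\alpha)=0$, so
$s=\cos(\theta+\alpha)$ is $\pm1$ and $\cos\theta=s\cos\alpha$. By
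\eqref{Lop},
\begin{align*}
 \Lop F&=-Vs\cos\alpha\,\Big(s\rho'-\frac DV\rho\cos\alpha\Big)-sD\rho\\
       &=-V\rho'\cos\alpha-sD\rho\sin^2\alpha .
\end{align*}
This is negative unless $s=-1$ and $0<\alpha<\pi$. In that case
$r_s<r<r_a$ and $\theta=\pi-\alpha$, so the point lies in $S$.

\emph{Step 3: combining the two.}
Let $M=1+\max_KF$ and $G=\max(M-F,0)$. Then $G$ has compact support and
$G\ge1$ on $K$. By Step~2, the increasing open sets
\[
 \{\,jDF_\psi^2-\Lop F>1/j\,\},\qquad j=1,2,\dots,
\]
cover the compact set $\{F\le M\}\setminus S$. Fix $j$ so that one of
them contains it. For any integer $n\ge3$ with $n-1\ge j\max G$, the
function $G^n$ is $C^2$, and outside $S$
\[
 \Lop(G^n)=nG^{n-2}\big[(n-1)DF_\psi^2-G\,\Lop F\big]
 \ge\frac nj\,G^{n-1}.
\]
The right side is nonnegative, and is at least $n/j$ on $K$. Take $n$ so
large that also $n/j\ge\ep_0+\sup_K\Lop W$. Then
$\Lop(W-G^n)\le-\ep_0$ outside $S$. Both $W-G^n$ and $\V$ differ from
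$kr/V$ by a bounded function, so adding a constant to $W-G^n$ gives the
required $\W$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
We use the standard argument; cf.~\cite[Theorem~3.9]{Khas}. Up to time
$t$ the process stays in the compact set $\{r\le r_0+Vt\}$, so It\^o's
formula gives
\[
 0\le\E\W(Z_{t\wedge\tau_S})\le\W(Z_0)-\ep_0\,\E(t\wedge\tau_S).
\]
Letting $t\to\infty$ yields
\begin{equation}\label{ito}
 \E\tau_\ep\le\E\tau_S\le\W(Z_0)/\ep_0 .
\end{equation}
Choose $A\ge2\pi$ with $\W\le(k|r-r_s|+A)/V$. Then \eqref{time} holds
for $\ep<\min(\ep_1,\,2\pi\ep_0/A)$.
\end{proof}

The two remarks below concern the exact form of the time bound. The
proofs above do not depend on them.

\begin{remark}[$\ep$ Must Depend on the Gain and the Noise]
The constant $\ep_0$ is optimal up to a factor of $8$. Let
$p=1/(1+\delta^2)$, so that $h^2\le p<1$. Then
$(1-h)e^h\ge1-h^2\ge1-p$ and $m=\langle\cosh h\rangle\le1+p$. The limit
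in \eqref{LW} is therefore at least $-2/(2+\delta^2)>-8\ep_0/k$, and
$\Lop W\ge-8\ep_0$ beyond some radius $R'>r_{a,\ep}$.

For $r_0>R'$, the time $T$ at which $r$ first equals $R'$ satisfies
$T\le\tau_\ep$, and so has finite mean. As $W_\psi$ is bounded, It\^o's
formula gives $W(Z_0)-\E W(Z_T)\le8\ep_0\E T$. Thus
\[
 \E\tau_\ep\ge\frac{kr_0}{8V\ep_0}-O(1)\qquad(r_0\to\infty).
\]
For $\ep>8\ep_0$, then, the bound on $\E\tau_\ep$ in \eqref{time} fails,
and no function as in~(b) has drift at most $-\ep$ on $U_{k,\ep}^c$.
Note that $\ep_0\to0$ as $k\to\infty$ or $\sigma\to\infty$. Since~(a)
does not involve $\sigma$, the jump of $\V$ at $\theta=0$ is a real
obstruction to deducing the time bound from it.
\end{remark}

\begin{remark}[The Bound $\V/\ep$]
In~\cite{HCCY} the right side of \eqref{time} is equated with
$\V(r_0,\theta_0)/\ep$, although the latter can be smaller when
$r_0\le r_s$. The bound $\E\tau_\ep\le\V/\ep$ also holds for small $\ep$.
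It suffices to show that $\E\tau_\ep\le C\V$ with $C$ independent of
$\ep$. This follows from \eqref{ito} except near the corner
$r\uparrow r_s$, $\theta\uparrow2\pi$, where $\V\to0$.

Near the corner put $\eta=2\pi-\theta$, and on the closed box
$Q=\{|r-r_s|\le1/N,\ 0\le\eta\le1/N\}$ let
\[
 B=(r-r_s)^2+1-e^{-N\eta}.
\]
Fix $N\ge2$ so large that $r_{i+}<r<r_a$ and
$\Lop B\le O(N)-DN^2/e\le-1$ on $Q$. For $Z_0\in Q$, the exit time $T$
from $Q$ then satisfies $\E T+\E B(Z_T)\le B(Z_0)$. If $B(Z_T)<N^{-2}$,
the exit is through the side $\eta=0$ into $U_{k,\ep}$, so
$\tau_\ep\le T$. Otherwise, the argument for \eqref{ito}, started at
time $T$, bounds the remaining mean time by $\max_Q\W/\ep_0$. By
Markov's inequality,
\[
 \E\tau_\ep\le\big(1+N^2\max\nolimits_Q\W/\ep_0\big)B(Z_0).
\]
Finally, $B\le|r-r_s|+N\eta$ is at most a constant multiple of
$\V=(k|r-r_s|+\eta)/V$ on the part of $Q$ with $r<r_s$ and $\eta>0$.
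\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}
For $\sigma>0$ and $k>\sqrt5/r_a$, the Lyapunov inequality
of~\cite{HCCY} becomes true after enlarging its set or after a bounded
change of its function. With the second correction, the original set is
reached in finite mean time, and the original time bound holds for
sufficiently small $\ep$.

Our estimates determine the growth rate of the mean time in $r_0$ up to
a factor of $8$, but the additive constant comes from compactness. A
realistic estimate of that constant would help in choosing the gain. The
model with constant wind, simulated in~\cite{HCCY}, is not treated here.

\end{document}
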